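# Multi-Server Secure Aggregation with Heterogeneous Security Constraints and Non-Uniform Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation needs far less key when only prescribed subsets of the inputs must be hidden. The known schemes obtain this saving by letting uniform inputs mask one another. We study how much of it remains for independent memoryless inputs with known non-uniform laws, in a two-hop multi-server network.

First, we allow vanishing error and leakage. We assume that every input lies in some security set and that the supports are full or are integer intervals. The optimal communication rates then equal the entropy of the sum, and we give a single-letter achievable key rate. This key rate is optimal on every network without collusion, and under arbitrary collusion if at most one server has several users. Otherwise it is optimal up to an explicit gap. For a fixed common full-support law, the gap per user is exponentially small in the number of non-colluding users.

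Second, we require perfect security, with a uniform source key. For almost every common input law, and for arbitrary security and colluding sets, the saving disappears: hiding one input costs as much key as hiding all of them. We also give exact key rates for zero-error schemes of communication rate one, under a Fourier condition on the laws.

## I. Introduction

In federated learning, secure aggregation lets a server learn the sum of the users' model updates while the updates themselves stay hidden [8]. Its information-theoretic form relies on correlated keys, and these are expensive. With $K$ users and one server, $K-1$ key symbols are needed per input symbol [4].

Heterogeneous security reduces this cost by protecting only prescribed subsets of the inputs. For example, one key symbol suffices to hide each input individually [3]. Li, Zhang, He and Caire [1] brought this model to networks of several servers, each of which must decode the sum. They found the optimal key rate in most regimes and explained the saving: inputs that are neither protected nor known to the adversary act as *implicit keys*.

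This mechanism depends on the inputs being uniform. Under full security, uniformity is needed only for the converse, and the schemes are secure for all inputs. Under heterogeneous security, it is needed for the security of the scheme itself. Model updates, however, are far from uniform. They are typically small integers, embedded in a field large enough to prevent overflow.

In this paper we ask what implicit keys are worth for such inputs. The answer depends sharply on the notion of security. The table gives the optimal key rate for the modulo-two sum of 101 bits, with one server, no collusion, and each input protected individually. Full security of uniform bits costs 100.

| Input law | Vanishing error and leakage | Perfect security |
|---|---|---|
| uniform | 1 | 1 |
| Bernoulli(500/1001) | 1.00007 | 100 |
| Bernoulli(1/3) | 9.17 | 100 |

The main difficulty lies in the converse. The arguments of [1], [3] use the fact that a sum of uniform inputs is independent of any proper subset of them. For other laws this is false. Users may also compress their inputs, and servers may process messages nonlinearly.

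### A. Related Work

The optimal rates under full security are known for one server [4] and for several servers [2]. Heterogeneous security was introduced in [3] and extended to hierarchical [6] and multi-server [1] networks. A positive leakage rate is allowed in [7]. All these works assume uniform inputs. Zhao and Sun [5] asked how knowledge of the input laws can be used optimally.

The closest results for non-uniform inputs concern two inputs and full security. Data et al. [10], [11] combine the Körner–Marton code [9] with a one-time pad, prove matching bounds, and separate perfect from asymptotic security. Our scheme uses the same combination. With two inputs, either one determines the other given the sum, so implicit keys do not arise.

The idea that input entropy can replace key also underlies entropically secure encryption [12], [13]. Our security proof is a standard resolvability argument [17], [18]. Our converse uses the strong data processing inequality [14], [15].

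### B. Summary of Contributions

- For vanishing error and leakage, with all users protected and full or interval supports, we determine the communication rates and bound the key rate over all schemes. The bounds coincide in the cases listed in Theorem 1.
- For perfect security, we determine the rate region for all security and colluding sets. The result covers almost every common input law, and every full-support rational law whose denominator is coprime to the field size (Theorem 2).
- For zero-error schemes of rate one, we obtain the same perfect-security key rate for all full-support laws with nonvanishing Fourier transform. We also find their exact key rate under vanishing leakage when all potential colluders are protected (Theorem 3).
- We show that Theorem 1 can fail by a factor approaching $K-1$ when some users are unprotected (Proposition 1).

*Paper Organization:* Section II gives the model and Section III the results. Sections IV–VI contain the converses and the schemes. Section VII proves the security of the main scheme, and Section VIII concludes.

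*Notation:* Logarithms are to base $q$ unless bits are stated. For a user set $B$, write $W_B=(W_j)_{j\in B}$ and $\Sigma_B=\sum_{j\in B}W_j$, and let $\bar B$ be its complement. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and put $\hat p(c)=\sum_xp(x)\chi(cx)$. The relations $\simeq$ and $\gtrsim$ hold up to $o(L)$.

## II. Problem Formulation

There are $K\ge2$ users, partitioned into nonempty clusters $\mathcal K_1,\dots,\mathcal K_U$, one per server. User $j$ holds $W_j\in\mathbb F_q^L$, which consists of $L$ independent copies of a symbol $w_j$ with known law $p_j$. The inputs are mutually independent. Their sum is $\Sigma$. The single-letter versions of $\Sigma$ and $\Sigma_B$ are $\sigma$ and $\sigma_B$.

The source key $Z$ is uniform on $\mathbb F_q^{L_Z}$ and independent of the inputs. User $j$ holds a function $Z_j$ of $Z$.

**Communication protocol.** User $j$ sends its server $X_j\in\mathbb F_q^{L_X}$, a function of $(W_j,Z_j)$. Server $u$ broadcasts $Y_u\in\mathbb F_q^{L_Y}$, a function of $X_{\mathcal K_u}$. Server $k$ estimates $\Sigma$ from
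$$M_k=\big(X_{\mathcal K_k},(Y_u)_{u\ne k}\big).$$
Let $P_e$ be the largest error probability over the servers. We allow $U=1$, in which case the second hop and its rate are ignored.

**Security model.** As in [1], the family $\mathcal S$ of security sets and the family $\mathcal T$ of colluding sets are closed under taking subsets, and $|T|\le K-2$ for all $T\in\mathcal T$. A user is *protected* if it lies in some $S\in\mathcal S$. At least one user is protected. With $C_T=(W_T,Z_T)$, the leakage is
$$\Lambda=\max_{k,\;S\in\mathcal S,\;T\in\mathcal T} I(M_k;W_S\mid\Sigma,C_T).\tag{1}$$

**Performance metrics.** The rates are $(R_X,R_Y,R_Z)=(L_X,L_Y,L_Z)/L$. The region $\mathcal R_{\rm asy}$ is the closure of the tuples achieved, or improved on, by sequences of schemes with $L\to\infty$, $P_e\to0$ and $\Lambda/L\to0$. The region $\mathcal R_{\rm perf}$ is defined likewise by schemes of any length with $P_e=\Lambda=0$. The model of [1] is $\mathcal R_{\rm perf}$ with uniform inputs.

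### A. Auxiliary Definitions

**Definition 1 (Configurations and blocks).** A *configuration* is a triple $(k,S,T)$ with $\emptyset\ne S\in\mathcal S$, $T\in\mathcal T$ and $S\cap T=\emptyset$. Only configurations matter in (1). The *blocks* of $(k,T)$ are the singletons of $\mathcal K_k\setminus T$ and the nonempty sets $\mathcal K_u\setminus T$, $u\neq k$. They partition $\bar T$, and their number is $n_{k,T}$.

**Definition 2 (Implicit key rate).** For $S\subseteq\bar T$, let $g=(\sigma_B)_B$ be the vector of block sums and define
$$d_{k,S,T}=H(g\mid\sigma_{\bar T},w_S)=\sum_BH(\sigma_{B\setminus S})-H(\sigma_{\bar T\setminus S}).\tag{2}$$
Also put $h=H(\sigma)$ and $h_T=H(\sigma_{\bar T})$. By independence, $H(\sigma_B)$ is nondecreasing in $B$.

**Definition 3 (Input laws).** The laws are *regular* if they all have full support, or if $q$ is prime and every support is a set of at least two consecutive residues. They are *biased* if they all have full support and $\hat p_j(c)\neq0$ for all $j$ and $c$. For $q=2$, biased means that no input is constant or uniform.

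**Example 1.** Three servers have two users each. The inputs are fair bits added over the integers, so we take $q=7$. Each input is protected individually, and nobody colludes. Here $h=2.333$ bits. Server 1 has the blocks $\{1\},\{2\},\{3,4\},\{5,6\}$, whose sums have entropies $1,1,1.5,1.5$ bits. Its smallest implicit key rate is $d_{1,\{1\},\emptyset}=1.802$ bits.

## III. Main Results

With all maxima taken over configurations, define
$$\overline R=\max\big[(|T|+n_{k,T}-1)\,h-d_{k,S,T}\big],$$
$$\underline R=\max\big[(|T|+n_{k,T}-1)\,h_T-d_{k,S,T}\big],$$
$$R_{\rm full}=\max\big[|T|+n_{k,T}-1\big].$$

**Theorem 1.** *Suppose that the laws are regular and every user is protected. Then $(h,h,\overline R)\in\mathcal R_{\rm asy}$, and every tuple in $\mathcal R_{\rm asy}$ has $R_X\ge h$, $R_Y\ge h$ and $R_Z\ge\underline R$. Moreover,*
$$\mathcal R_{\rm asy}=\{R_X\ge h,\;R_Y\ge h,\;R_Z\ge\overline R\}$$
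*under any one of the following conditions:*

1. *$\mathcal T=\{\emptyset\}$;*
2. *at most one server has more than one user;*
3. *$\sigma_{\bar T}$ is uniform for every $T\in\mathcal T$.*

*In general, with $\lambda=\max_{j,\,c\ne0}|\hat p_j(c)|$ and $t^*=\max_{T\in\mathcal T}|T|$,*
$$\overline R-\underline R\le(K-1)\max_{T\in\mathcal T}(h-h_T)\le(K-1)\log\big(1+(q-1)\lambda^{2(K-t^*)}\big).\tag{3}$$

**Remark 1 (Intuitive Explanation of Theorem 1).** Each message must be as long as the compressed sum, even if its sender's input has much less entropy. The colluders remove $|T|$ keys of that length, and $n_{k,T}-1$ further messages must be masked. The inputs supply $d_{k,S,T}$ of this masking, and the key supplies the rest.

For uniform inputs, the bracket in $\overline R$ is the quantity whose maximum is called $e^*$ in [1]. The exception is $S=\bar T$, where it is smaller by one, in agreement with [2].

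In Example 1, the optimal key rate is $5.198$ bits, against $7.000$ bits for full security. For the integer sum of $K$ fair bits at one server, $h=\frac12\log_2K+O(1)$ bits, while $d_{k,S,T}\le K$ bits. Any security sets that cover all users therefore save only a fraction $O(1/\log K)$ of the key.

**Theorem 2.** *Let all users have the same full-support law $p$. Suppose that either*

1. *the numbers $p(x)$, $x\neq0$, are algebraically independent over $\mathbb Q$, which holds for almost every $p$; or*
2. *the $p(x)$ are rational, with least common denominator coprime to $q$.*

*Then, for all $\mathcal S$ and $\mathcal T$,*
$$\mathcal R_{\rm perf}=\{R_X\ge1,\;R_Y\ge1,\;R_Z\ge R_{\rm full}\}.$$

**Remark 2 (Intuitive Explanation of Theorem 2).** Rate $R_{\rm full}$ suffices to hide *all* inputs from every colluding set that misses a protected user. Thus implicit keys are worth nothing for these laws. With $U$ servers, $V$ users per server and up to $t^*$ colluders, protecting a single input costs $\min\{U+V+t^*-2,\,UV-1\}$. This is the full-security rate of [2].

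The proof of Theorem 2 is arithmetic and uses the uniformity of $Z$. The next converse uses neither feature. Call a scheme *rate-one* if $P_e=0$ and $L_X=L$. All schemes in [1]–[3] are rate-one.

**Theorem 3.** *Suppose that the laws are biased, and consider only rate-one schemes.*

1. *If $\Lambda=0$ is required, the optimal key rate is $R_{\rm full}$.*
2. *If $\Lambda/L\to0$ is required and every member of a colluding set is protected, the optimal key rate is $\max\,[\,|T|+n_{k,T}-1-d_{k,S,T}\,]$.*

Finally, neither the protection of all users in Theorem 1 nor the rate-one restriction in Theorem 3(2) can simply be dropped.

**Proposition 1.** *Let $q=2$, $U=1$, $K\ge3$ and $\mathcal T=\{\emptyset\}$, and let only user 1 be protected. For every $\epsilon>0$ there are biased laws for which $\overline R\ge K-1-\epsilon$, yet $R_X=R_Z=1+\epsilon$ is achievable with vanishing error and leakage.*

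## IV. Proof of Theorem 1

### A. The Converse for Example 1

We first outline the argument. Server 1 sees $X_1,X_2,Y_2,Y_3$. If three of these messages said something about $\Sigma$, they would say strictly more about $\Sigma$ minus a missing input. Given $\Sigma$, the excess would be leakage about that input. Hence any three messages are nearly independent of $\Sigma$.

On the other hand, three messages together with the key reveal three block sums. So the fourth message must carry at least $h-H(\sigma_B)$ of information about the key, where $B$ is its block. These contributions add up to $4h-5=4.333$ bits.

The key also reveals $W_1$ once all four messages are known. It must therefore retain a further $H(w_1\mid\sigma)=0.865$ bits of uncertainty. The total is $5.198$ bits.

### B. General Converse Proof

Fix $k$ and $T\in\mathcal T$. Write $C=C_T$, $n=n_{k,T}$ and $G=(\Sigma_B)_B$. Let $M_B$ be the message, $X_j$ or $Y_u$, that belongs to block $B$. Let $M=(M_B)_B$, and let $M_{-B}$ omit $M_B$. We use three facts throughout.

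- Given $C$, the tuple $M$ is equivalent to $M_k$, and $\Sigma_{\bar T}$ is equivalent to $\Sigma$.
- The pair $(Z,C)$ is independent of $W_{\bar T}$.
- The message $M_B$ is a function of $(W_B,Z,C)$.

Lemmas 1–3 assume only that the laws are regular. They will be used again in later sections.

**Lemma 1.** *There is a constant $\kappa$, independent of $L$, with the following property. Let $A,A'$ be disjoint nonempty user sets, and let $V$ be such that $\Sigma_{A'}$ is independent of $(V,\Sigma_A)$. Then*
$$I(V;\Sigma_{A\cup A'})\le I(V;\Sigma_A)\le\kappa\,I(V;\Sigma_A\mid\Sigma_{A\cup A'}).$$

*Proof:* We use the strong data processing inequality [14], [15]. If the bipartite support graph of a finite pair $(a,b)$ is connected, there is $s<1$ such that $I(V;b^L)\le sI(V;a^L)$ for every $L$ and every Markov chain $V-a^L-b^L$. Here $(a^L,b^L)$ consists of independent copies of $(a,b)$.

Take $(a,b)=(\sigma_A,\sigma_{A\cup A'})$. For full supports the graph is complete. For interval supports, $a$ ranges over an interval and consecutive values have a common neighbor. So the graph is connected in both cases. The Markov chain $V-\Sigma_A-\Sigma_{A\cup A'}$ gives the first inequality, and also
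$$I(V;\Sigma_A\mid\Sigma_{A\cup A'})=I(V;\Sigma_A)-I(V;\Sigma_{A\cup A'})\ge(1-s)I(V;\Sigma_A).$$
There are finitely many pairs $A,A'$, so one $\kappa$ serves for all. ∎

**Lemma 2.** *For every block $B$, $H(\Sigma_B\mid M_B,Z,C)\le H(\Sigma\mid M_k)$.*

*Proof:* The inputs $W_{\bar T\setminus B}$ are independent of $(W_B,M_B,Z,C)$, so adding them to the conditioning changes nothing. The conditioning then determines $M_k$ and $\Sigma-\Sigma_B$. ∎

By Fano's inequality, the right side is $o(L)$. It is zero when $P_e=0$.

**Lemma 3.** *Let $i$ be a protected user in block $B$, and let $J=\bar T\setminus\{i\}$. Then*
$$I(M_{-B},C;\Sigma_{\bar T})\le I(M_{-B},C;\Sigma_J)\le\kappa\Lambda,\tag{4}$$
$$H(Z_i\mid Z_T)\ge H(X_i\mid C)-\kappa\Lambda.\tag{5}$$

*Proof:* For (4), apply Lemma 1 with $V=(M_{-B},C)$, $A=J$ and $A'=\{i\}$. Here
$$I(V;\Sigma_J\mid\Sigma_{\bar T})=I(M_{-B};W_i\mid\Sigma,C)\le\Lambda.$$

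For (5), take $V=(X_i,C)$, $A=\{i\}$ and $A'=J$. Security at the server of user $i$ gives $I(V;W_i\mid\Sigma_{\bar T})\le\Lambda$. Hence $I(X_i;W_i\mid C)\le\kappa\Lambda$. Finally,
$$H(Z_i\mid Z_T)=H(Z_i\mid W_i,C)\ge H(X_i\mid W_i,C).\qquad∎$$

For the rest of this subsection every user is protected, so (4) holds for every block. With Fano's inequality it gives
$$H(M_B\mid C)\ge I(M_B;\Sigma_{\bar T}\mid M_{-B},C)\simeq Lh_T.\tag{6}$$

**Lemma 4.** *If $S'\subseteq\bar T$ satisfies $I(M_k;W_{S'}\mid\Sigma,C)\simeq0$, then*
$$H(Z\mid Z_T)\gtrsim L\big[(n-1)h_T-d_{k,S',T}\big].$$

*Proof:* We bound the two terms of
$$H(Z\mid Z_T)=H(Z\mid C)=I(Z;M\mid C)+H(Z\mid M,C).$$
For each block,
$$\begin{aligned}I(Z;M_B\mid M_{-B},C)&\gtrsim I(Z;\Sigma_{\bar T}\mid M_{-B},C)\\&=H(\Sigma_{\bar T}\mid M_{-B},C)-H(\Sigma_{\bar T}\mid M_{-B},Z,C)\\&\gtrsim Lh_T-H(\Sigma_B).\end{aligned}$$
The first step is Fano's inequality. The last step uses (4), and Lemma 2 for the other blocks.

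The messages $M_B$ are independent given $(Z,C)$. Therefore
$$\begin{aligned}I(Z;M\mid C)&=H(M\mid C)-\sum_BH(M_B\mid M_{-B},Z,C)\\&\ge\sum_BI(Z;M_B\mid M_{-B},C)\;\gtrsim\; nLh_T-H(G).\end{aligned}\tag{7}$$

For the second term, the hypothesis on $S'$ and Lemma 2 give
$$\begin{aligned}H(Z\mid M,C)&\ge H(W_{S'}\mid M,C)-H(W_{S'}\mid M,Z,C)\\&\gtrsim H(W_{S'}\mid\Sigma_{\bar T})-H(W_{S'}\mid G)\\&=I(W_{S'};G\mid\Sigma_{\bar T})=H(G)-Lh_T-Ld_{k,S',T}.\end{aligned}\tag{8}$$
Adding (7) and (8) proves the lemma. ∎

*1) Proof of $R_X\ge h$ and $R_Y\ge h$:* Apply (6) with $T=\emptyset$.

*2) Proof of $R_Z\ge\underline R$:* Fix a configuration and $t\in T$. Apply (5) and (6) at the server of $t$, with colluding set $T\setminus\{t\}$. This gives
$$H(Z_t\mid Z_{T\setminus\{t\}})\gtrsim Lh_{T\setminus\{t\}}\ge Lh_T.$$
Now use Lemma 4 with $S'=S$ in
$$L_Z\ge H(Z)\ge\sum_{t\in T}H(Z_t\mid Z_{T\setminus\{t\}})+H(Z\mid Z_T).\tag{9}$$
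Under Condition 1 or 3 we have $h_T=h$, so $\underline R=\overline R$.

*3) Proof of $R_Z\ge\overline R$ under Condition 2:* Splitting a block in two raises $n$ by one and raises (2) by at most $h$. Hence $\overline R$ is attained at a configuration $(k,S,T)$ whose server sees every user as a separate block.

For $T'\subseteq T$ and $S''\in\mathcal S$, the independence of keys and inputs gives
$$I(M_k;W_{S''}\mid\Sigma,W_{T'})\le I(M_k;W_{S''}\mid\Sigma,C_{T'})\le\Lambda.$$
The colluders are protected, so we may apply the chain rule to the members of $T$ one at a time, and then to $S$. We obtain $I(M_k;W_{S\cup T}\mid\Sigma)\le K\Lambda$. Lemma 4, with no colluders and $S'=S\cup T$, now yields
$$R_Z\ge(K-1)h-d_{k,S\cup T,\emptyset}.$$
This equals $\overline R$, because $|T|+n_{k,T}=K$ and, by (2), $d_{k,S\cup T,\emptyset}=d_{k,S,T}$.

*4) Proof of (3):* The first inequality follows from $|T|+n_{k,T}\le K$. For the second, Shannon entropy is at least collision entropy, so Parseval's identity gives
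$$h-h_T\le1-h_T\le\log\sum_c\prod_{j\in\bar T}|\hat p_j(c)|^2\le\log\big(1+(q-1)\lambda^{2(K-|T|)}\big).$$

### C. General Achievability Proof

Take an $m\times L$ matrix $\mathbf H$. Choose $m\times L_Z$ matrices $\Gamma_1,\dots,\Gamma_K$ uniformly at random subject to $\sum_j\Gamma_j=0$. The matrices are public, and a good realization is fixed in advance. Set
$$Z_j=\Gamma_jZ,\qquad X_j=\mathbf HW_j+Z_j,\qquad Y_u=\sum_{j\in\mathcal K_u}X_j.\tag{10}$$
Each server adds the messages it receives and obtains $\mathbf H\Sigma$.

Fix $\eta>0$ and let $m=\lceil L(h+\eta)\rceil$. A random linear map of this rate lets one recover a memoryless source of entropy at most $h$ with exponentially small average error [16]. So we can fix one $\mathbf H$ such that every partial sum $\Sigma_B$ is recoverable from $\mathbf H\Sigma_B$ with exponentially small error. In particular, the scheme is correct. Let
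$$L_Z=\Big\lceil\max\big[(|T|+n_{k,T}-1)m-Ld_{k,S,T}\big]+2\eta L\Big\rceil.\tag{11}$$
Section VII shows that $\Lambda$ is exponentially small for some realization of the $\Gamma_j$. Letting $\eta\to0$ gives the rates $(h,h,\overline R)$. ∎

## V. Proof of Theorem 2

### A. Converse Proof

Assume $P_e=\Lambda=0$. By Lemma 2 and full support, when the key and the colluders' inputs are fixed, different block sums give different messages. Hence $L_X\ge L$ and $L_Y\ge L$.

Both kinds of law in the theorem are biased. In Case 1, $\hat p(c)=1+\sum_{x\ne0}p(x)(\chi(cx)-1)$ is a nonzero polynomial with algebraic coefficients, so it does not vanish at $p$. In Case 2, write $p(x)=a(x)/D$ with $D$ the least common denominator. Let $\zeta$ be a primitive root of unity whose order is the characteristic of $\mathbb F_q$. Then $D\hat p(c)\equiv D\not\equiv0$ modulo $1-\zeta$ in $\mathbb Z[\zeta]$.

The next two lemmas, together with (9), give $R_Z\ge R_{\rm full}$.

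**Lemma 5.** *Suppose that the laws are biased and $P_e=\Lambda=0$. For every configuration $(k,S,T)$ and every $t\in T$, protected or not,*
$$H(Z_t\mid Z_{T\setminus\{t\}})\ge L.$$

*Proof:* Put $T'=T\setminus\{t\}$ and pick $i\in S$. Apply (4) at the server of $t$, with colluding set $T'$. It shows that $(X_t,C_{T'})$ is independent of $W_t+\Sigma_{\bar T\setminus\{i\}}$.

The second summand is independent of $(X_t,C_{T'},W_t)$. Its Fourier transform never vanishes, so convolution with its law is injective. Thus $(X_t,C_{T'})$ is independent of $W_t$.

By full support, the law of $X_t$ given $Z_{T'}$ is then the same for every value of the input. Let $X^*$ be the message of user $t$ on an independent uniform input $W^*$. Encoding is injective for each key, so
$$H(Z_t\mid Z_{T'})\ge H(X^*\mid W^*,Z_{T'})=H(X^*\mid Z_{T'})\ge H(X^*\mid Z)=L.\qquad∎$$

**Lemma 6.** *For the laws of Theorem 2, every configuration satisfies $H(Z\mid Z_T)\ge(n_{k,T}-1)L$.*

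*Proof:* Condition throughout on a value of $C_T$. The source key is then uniform on some number $\Omega$ of values. Pick $i\in S$, and put $J=\bar T\setminus\{i\}$ and $f=|J|\ge1$.

For a possible view $\mu$, let $Q(\mu\mid v)$ be its probability given $W_{\bar T}=v$. This is an integer multiple of $1/\Omega$ and does not depend on $p$. By perfect security,
$$F_\mu=\Pr[M_k=\mu\mid\Sigma_{\bar T}=0,\;W_i=-s]$$
is the same for all $s\in\mathbb F_q^L$. Equivalently,
$$P_s=F_\mu\,\Delta_s\quad\text{for all }s,\tag{12}$$
where
$$P_s=\sum_{v:\;v_i=-s,\;\sum_{j\in J}v_j=s}Q(\mu\mid v)\prod_{j\in J}\prod_{\ell=1}^Lp(v_{j,\ell}),\qquad\Delta_s=\prod_{\ell=1}^Lp^{*f}(s_\ell),$$
and $p^{*f}$ is the $f$-fold convolution. We claim that $\Omega F_\mu$ is an integer.

*Case 1.* Regard $P_s$ and $\Delta_s$ as polynomials over $\mathbb Q$ in the variables $p(x)$, $x\neq0$. Since $\sum_s\Delta_s=1$, the number $F_\mu$ is the value at $p$ of the polynomial $F=\sum_sP_s$. By algebraic independence, $P_0=F\Delta_0$ holds identically.

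We have $\deg P_0\le fL$. Also $\deg\Delta_0=fL$. To see this, mix the point mass at zero, with weight $y$, and the uniform law. Along this line, $p^{*f}(0)=1/q+(1-1/q)y^f$.

So $F$ is constant. Evaluating it at the point mass at zero gives $F_\mu=Q(\mu\mid0)$, which proves the claim.

*Case 2.* Multiply (12) by $\Omega D^{fL}$ and take $s=(x,\dots,x)$. We find that $\Omega F_\mu\,a^{*f}(x)^L$ is an integer for each $x\in\mathbb F_q$. By Bézout's identity, it suffices to show that the integers $a^{*f}(x)$ have no common prime factor.

A common prime factor $\pi$ would divide their sum $D^f$, so $\pi\nmid q$. By Maschke's theorem, the group algebra of $(\mathbb F_q,+)$ over $\mathbb F_\pi$ is then a product of fields. In it, $a^{*f}=0$ forces $a=0$. So $\pi$ would divide every $a(x)$, contrary to the minimality of $D$.

In both cases, every positive $F_\mu$ is at least $1/\Omega$. There are $q^{(n_{k,T}-1)L}$ vectors of block sums with total zero, and under one fixed key they give distinct views. Each of these views has $F_\mu>0$. Since $\sum_\mu F_\mu=1$, we get $\Omega\ge q^{(n_{k,T}-1)L}$. ∎

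### B. Achievability Proof

Use (10) with $\mathbf H$ the identity matrix and $L_Z=R_{\rm full}L+\lceil\eta L\rceil$. Then $P_e=0$ and $L_X=L_Y=L$. Section VII shows that $\Lambda=0$ for some realization once $L$ is large. Let $\eta\to0$. ∎

## VI. Proofs of Theorem 3 and Proposition 1

### A. Proof of Theorem 3

Part 1 is achieved by the scheme of Section V-B. Part 2 is achieved by (10) and (11), with $\mathbf H$ the identity and $m=L$. For the converse, we first show that rate-one schemes are additive up to relabeling.

**Lemma 7.** *In a rate-one scheme with full-support inputs, there are bijections $\phi_j$ of $\mathbb F_q^L$ such that $\phi_j(X_j)=W_j+N_j$, where $N_j$ is a function of $Z_j$. If $U\ge2$, then $Y_u$ determines $\sum_{j\in\mathcal K_u}\phi_j(X_j)$.*

*Proof:* For each key value $z$, the encoder of user $j$ is injective, hence bijective. Let $\psi_{j,z}$ be its inverse. Fix $z_0$ and put $\phi_j=\psi_{j,z_0}$.

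The users' messages determine the sum, so $\sum_j(\phi_j-\psi_{j,z})(x_j)=0$ for all $x_1,\dots,x_K$. Varying one $x_j$ shows that $\phi_j-\psi_{j,z}$ is constant. This constant is $N_j$, and it depends only on the encoder of user $j$.

Suppose that two message tuples of cluster $u$ gave the same $Y_u$ but different values of $\sum_{j\in\mathcal K_u}\phi_j(x_j)$. Then another server would err under the key $z_0$. ∎

Fix a configuration and a user $i\in S$. Let $B_0$ be the block of $i$, and write $J=\bar T\setminus\{i\}$, $C=C_T$ and $n=n_{k,T}$. By Lemma 7, the pair $(M_{-B_0},C)$ determines
$$V=\Big(\Sigma_B+\sum_{j\in B}N_j\Big)_{B\ne B_0}.$$

**Lemma 8.** *For every $\epsilon>0$ there is $c_\epsilon$, independent of $L$ and of the scheme, such that*
$$H(V\mid C)\ge(n-1-\epsilon)L-c_\epsilon\Lambda.$$

*Proof:* First consider a single symbol. Let $\nu\in\mathbb F_q^{n-1}$ be a random mask independent of the inputs, and put $v=(\sigma_B+\nu_B)_{B\neq B_0}$. We show that if $v$ is independent of $\sigma_J$, then $\nu$ is uniform.

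Suppose that the Fourier coefficient of $\nu$ at $c=(c_B)$ is nonzero. Put $c_j=c_B$ for $j\in B\ne B_0$, and $c_j=0$ for $j\in B_0$. After canceling that coefficient, independence gives
$$\prod_{j\in J}\hat p_j(c_j+y)=\prod_{j\in J}\hat p_j(c_j)\prod_{j\in J}\hat p_j(y)\qquad\text{for all }y\in\mathbb F_q.$$
Multiply these equations over $y$ and cancel the common nonzero factors. The result is $\prod_j\hat p_j(c_j)^q=1$. Full support gives $|\hat p_j(c_j)|<1$ whenever $c_j\ne0$. Hence $c=0$, and $\nu$ is uniform.

Both $H(v)$ and $I(v;\sigma_J)$ are continuous in the law of $\nu$. By compactness, there is $c'_\epsilon$ such that, for every law of $\nu$,
$$H(v)\ge n-1-\epsilon-c'_\epsilon\,I(v;\sigma_J).\tag{13}$$

Now consider position $\ell$. The $\ell$th symbols of $W_{\bar T}$ are independent of $(V_{<\ell},C,Z)$. So (13) applies conditionally on each value of $(V_{<\ell},C)$. The symbols of $\Sigma_J$ are independent, so (4) gives
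$$\sum_\ell I(V_\ell;\Sigma_{J,\ell}\mid V_{<\ell},C)\le\sum_\ell I(V,C;\Sigma_{J,\ell})\le I(V,C;\Sigma_J)\le\kappa\Lambda.$$
Summing (13) over $\ell$ proves the lemma. ∎

*1) Perfect security:* By Lemma 8, $V$ is exactly uniform given $C$. The block sums have a nowhere vanishing Fourier transform, so the masks in $V$ are themselves uniform given $C$. Hence $H(Z\mid Z_T)\ge(n-1)L$. Lemma 5 and (9) finish the proof.

*2) Vanishing leakage:* Lemma 8, (4) and (1) give
$$(n-1)L\simeq H(V\mid\Sigma_{\bar T},W_S,C)\le H(Z\mid Z_T)+Ld_{k,S,T}.$$
The inequality holds because $V$ is a function of $Z$ and the block sums.

For $t\in T$, apply Lemma 8 at the server of $t$, with the same user $i$ and colluding set $T\setminus\{t\}$. It gives $H(X_t\mid C_{T\setminus\{t\}})\simeq L$. Since $t$ is protected, (5) gives $H(Z_t\mid Z_{T\setminus\{t\}})\gtrsim L$. Now apply (9). ∎

### B. Proof of Proposition 1

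The idea is that a nearly uniform user adds sparse noise to the other users' inputs, chosen to cancel its own bias.

Let $\beta>0$ be small and put $\rho=1-2\beta$. Take $\Pr[w_2=0]=(1+\beta)/2$, and $\Pr[w_j=1]=\beta$ for $j\ne2$. As $\beta\to0$, we have $h\to1$ and $d_{1,\{1\},\emptyset}\to0$. Hence $\overline R\to K-1$.

Let $J=\{3,\dots,K\}$. We couple $w_2$ with a vector $e\in\mathbb F_2^J$, independently of the other inputs. Draw $\tau$ with $\Pr[\tau=r]=(1-\beta)\beta^r$ for $r\ge0$. Let $w_2$ be uniform if $\tau=0$, and zero otherwise. This gives $w_2$ the required law. Given $(\tau,w_2)$, let the $e_j$ be independent with $\mathbb E(-1)^{e_j}=\rho^{2\tau}$.

For $B\subseteq J$, write $\chi_B(e)=(-1)^{\sum_{j\in B}e_j}$. Then
$$\mathbb E[(-1)^{w_2}\chi_B(e)]=\sum_{r\ge1}(1-\beta)\beta^r\rho^{2r|B|}=\beta\rho^{2|B|}\,\mathbb E\chi_B(e).$$
Consequently,
$$\mathbb E\big[(-1)^{w_2+\sigma_J}\chi_B(w_J+e)\big]=\beta\rho^{|J|+|B|}\,\mathbb E\chi_B(e)=\mathbb E(-1)^{w_2+\sigma_J}\;\mathbb E\chi_B(w_J+e).$$
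Thus $w_J+e$ is independent of $w_2+\sigma_J$, and therefore of $(w_1,\sigma)$.

To generate $e$, user 2 takes an independent sample $e'$ from the law of $e$ given $w_2=0$. It sets $e=e'$ if $w_2=0$, and $e=0$ otherwise. Doing this at every position produces sequences $E_j$, $j\in J$.

Let $\mathbf H$ be a linear source code for $w_3+e_3$ of rate $H(w_3+e_3)+\eta$. With independent uniform pads $N_0$ and $(N_j)_{j\in J}$, the messages are
$$X_1=W_1+N_0,\qquad X_j=\mathbf HW_j+N_j\quad(j\in J),$$
$$X_2=\Big(W_2+\sum_{j\in J}E_j+N_0,\;(\mathbf HE_j+N_j)_{j\in J}\Big).$$
The server decodes each $W_j+E_j$ with vanishing error. It adds these to $W_1+W_2+\sum_jE_j$ and obtains $\Sigma$. Its view can be simulated from $\Sigma$ and $(W_j+E_j)_{j\in J}$, so nothing leaks about $W_1$.

The $L$ samples of $e'$ can be generated from $L(H(e')+\eta)$ uniform key bits with vanishing total variation error [17]. This changes the error probability by $o(1)$ and the leakage by $o(L)$. The key rate is
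$$1+(K-2)\big(H(w_3+e_3)+\eta\big)+H(e')+\eta,$$
and $R_X$ is no larger. Since $\Pr[e'\neq0]\le2\beta$, this tends to 1 as $\beta,\eta\to0$. ∎

## VII. Proof of Security

It remains to bound the leakage of scheme (10). Fix a configuration, write $n=n_{k,T}$, and choose any block $B_0$.

Let $\Gamma'$ stack the matrices $\Gamma_t$ for $t\in T$. Let $\Gamma''$ stack the matrices $\sum_{j\in B}\Gamma_j$ for $B\neq B_0$. Any $K-1$ of the $\Gamma_j$ are independent and uniform, so $\Gamma'$ and $\Gamma''$ are too. Put
$$F=(\mathbf H\Sigma_B)_{B\ne B_0},\qquad V=F+\Gamma''Z,\qquad\Theta=(\Sigma_{\bar T},W_S).$$
The received messages add up to $\mathbf H\Sigma$, so $M_k$ is a function of $(V,\Sigma,C_T)$. For fixed matrices, therefore,
$$I(M_k;W_S\mid\Sigma,C_T)\le(n-1)m-H(V\mid\Theta,Z_T)=\mathbb E\log\big(q^{(n-1)m}P(V\mid\Theta,Z_T)\big).\tag{14}$$

*1) The scheme of Section V-B:* Together, $\Gamma'$ and $\Gamma''$ have at most $R_{\rm full}L$ rows. These rows are linearly independent with probability at least $1-q^{-\eta L}$. When they are, $V$ is uniform given $Z_T$ and all the inputs, so (14) is zero. For large $L$, one realization has this property for all configurations.

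*2) The schemes with key length (11):* Given $Z_T$, the source key is uniform on a coset of $\ker\Gamma'$. This kernel has at least $q^{L_Z-|T|m}$ elements. At the realized value of $V$,
$$P(V\mid\Theta,Z_T)=\frac1{|\ker\Gamma'|}\sum_{z\in\ker\Gamma'}P_{F|\Theta}(F+\Gamma''z\mid\Theta).$$
For $z\ne0$, the vector $\Gamma''z$ is uniform over the choice of $\Gamma''$, so its summand has mean $q^{-(n-1)m}$. By Jensen's inequality, the average of (14) over the matrices is at most
$$\mathbb E\log\Big(1+q^{(|T|+n-1)m-L_Z}\,P(F\mid\Theta)\Big).\tag{15}$$

The vector $G$ of block sums determines $F$, so
$$P(G\mid\Theta)=P(F\mid\Theta)\,P(G\mid F,\Theta).$$
By the choice of $\mathbf H$, the vector $G$ can be decoded from $(F,\Theta)$ with exponentially small error $\epsilon_L$. By Markov's inequality, the decoded value has posterior probability below $1/2$ with probability at most $2\epsilon_L$. Hence $P(G\mid F,\Theta)\ge1/2$ outside an event of probability at most $3\epsilon_L$.

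By Hoeffding's inequality, $P(G\mid\Theta)\le q^{-L(d_{k,S,T}-\eta)}$ outside a second event of exponentially small probability.

Outside these two events, (11) bounds the logarithm in (15) by $\log(1+2q^{-\eta L})$. On them it is $O(L)$. So (15) is exponentially small. Summing over the finitely many configurations, we find one realization of the matrices for which $\Lambda$ is exponentially small. ∎

## VIII. Conclusion

We studied the value of implicit keys for independent non-uniform inputs. With vanishing error and leakage, regular laws and all users protected, they are worth the conditional entropy (2). This is exact under the conditions of Theorem 1 and holds up to the gap (3) in general. With perfect security they are worth nothing for almost every common law, including laws arbitrarily close to uniform.

Three questions remain open. The first is whether $\overline R$ is optimal under collusion on every network. The second is the asymptotic key rate when some users are unprotected, where Proposition 1 shows that additive masking can be far from optimal. The third is whether Theorem 2 extends to the remaining biased laws, such as Bernoulli(1/4), without the rate-one restriction.

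## References

[1] Z. Li, X. Zhang, J. He, and G. Caire, "Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2604.26391, 2026.

[2] Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire, "Optimal rate region for multi-server secure aggregation with user collusion," arXiv:2601.06836, 2026.

[3] Z. Li, Y. Zhao, and H. Sun, "Weakly secure summation with colluding users," *IEEE Trans. Inf. Theory*, 2025.

[4] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[5] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[6] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768, 2025.

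[7] R. A. Chou, J. Kliewer, and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238, 2026.

[8] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[10] D. Data, B. K. Dey, M. Mishra, and V. M. Prabhakaran, "How to securely compute the modulo-two sum of binary sources," in *Proc. IEEE ITW*, 2014.

[11] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[12] A. Russell and H. Wang, "How to fool an unbounded adversary with a short key," in *Proc. EUROCRYPT*, 2002.

[13] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Proc. TCC*, 2005.

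[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[15] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[16] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, no. 4, 1982.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[18] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.
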